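# Performance of Robust GCV and Modified GCV Averaged over Sample Sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Robust generalized cross-validation (RGCV), with parameter $\gamma<1$, and modified GCV smooth more than GCV does. Their limiting inefficiencies for smoothing splines are known when the squared bias follows a power law. We remove this assumption and allow any function in the Sobolev space of order $m$ with non-zero roughness penalty. The design is regular, the errors are i.i.d. with finite moments of all orders, and the smoothing parameter is subject to a lower bound that tends to zero. No $\gamma<1$ matches the Sobolev error of GCV for every function at every large sample size $n$. However, in the geometric mean over sample sizes with weights $1/n$, RGCV is asymptotically at least as good as GCV for every function if and only if $\log(1/\gamma)\le\kappa(1-\gamma)$, where $\kappa$ is an explicit function of $m$. For cubic splines this means $\gamma\ge0.427\ldots$, or $\rho\le1.503\ldots$ for modified GCV. For $m\ge4$ no $\gamma<1$ qualifies. We also bound the mean inefficiency for the prediction error and find its exact worst case over sample sizes. For cubic splines with $\gamma=0.3$, the mean eventually lies between 1.09 and 1.16, while the worst case is 2.77.

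*Key words:* convex minorant, generalized cross-validation, logarithmic average, oracle inequality, Sobolev error, spline smoothing

*Running headline:* Average performance of robust GCV

## 1 Introduction

Suppose that a function $f$ is to be recovered from observations
$$y_i=f(x_i)+\varepsilon_i,\qquad 0\le x_1<\cdots<x_n\le1 .$$
Let $\mathcal W=\mathcal W^{m,2}[0,1]$ and $J(h)=\int_0^1(h^{(m)})^2dx$. The smoothing spline $f_\lambda$ minimizes $n^{-1}\sum(y_i-h(x_i))^2+\lambda J(h)$ over $h\in\mathcal W$. Write $A\boldsymbol y=A(\lambda)\boldsymbol y$ for its fitted values, $\mu_j=n^{-1}\mathrm{tr}A^j$ and $r=n^{-1}\|(I-A)\boldsymbol y\|^2$. We measure its accuracy by the prediction error and the Sobolev error,
$$T(\lambda)=n^{-1}\sum(f_\lambda(x_i)-f(x_i))^2,\qquad W(\lambda)=\int(f_\lambda-f)^2dG+J(f_\lambda-f),$$
where $G$ is the limiting distribution of the design points.

Generalized cross-validation (GCV) chooses $\lambda$ by minimizing $r/(1-\mu_1)^2$ (Craven & Wahba, 1979). It is asymptotically optimal for $T$ (Li, 1986), but erratic in small samples (Efron, 2001). Two remedies are robust GCV (RGCV) (Robinson & Moyeed, 1989; Lukas, 2006) and modified GCV (Cummins *et al.*, 2001; Kim & Gu, 2004). They minimize, respectively,
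$$\frac{[\gamma+(1-\gamma)\mu_2]\,r}{(1-\mu_1)^2}\quad(0<\gamma<1)\qquad\text{and}\qquad\frac{r}{(1-\rho\mu_1)^2}\quad(\rho>1).$$
The two criteria are asymptotically equivalent (Cummins *et al.*, 2001; Lukas, 2008) when
$$\gamma^{-1}=1+4m(\rho-1)/(2m-1).\tag{1}$$

Lukas *et al.* (2012) worked out the cost and the benefit of these remedies when the squared bias is asymptotic to $c\lambda^p$, $1\le p\le2$. The cost is a limiting inefficiency for $T$, which can be written as
$$K(p)=\gamma^{-e_p}\,[1-(1-\gamma)e_p],\qquad e_p=2mp/(2mp+1).\tag{2}$$
The benefit, shown for cubic splines and functions with power-law coefficients, is that the Sobolev risk initially falls as $\gamma$ moves below 1. On this basis, together with a small-sample analysis, they recommended $\gamma\in[0.2,0.4]$; see also Lukas *et al.* (2016).

Smoothness gives only an upper bound on the bias, and the bias of a function in $\mathcal W$ need not resemble a power of $\lambda$. So one may ask how much of this picture is due to the criteria and how much to the power law. In particular, is there a value $\gamma<1$ that is as good as GCV in Sobolev error for every $f$?

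If the comparison is made at each sample size, there is not (theorem 4). The answer changes when every doubling of the sample size is given the same weight. For a positive sequence $a_n$, let
$$\langle a_n\rangle_N=\exp\Big\{\frac1{\log N}\sum_{n\le N}\frac{\log a_n}{n}\Big\},\tag{3}$$
where finitely many initial terms may be omitted. Our main result, theorem 5, concerns this mean of the ratio of the Sobolev errors of RGCV and GCV. Under the assumptions of section 2, its upper limit is at most 1 for every $f\in\mathcal W$ with $J(f)>0$ if and only if
$$\frac{\log(1/\gamma)}{1-\gamma}\le\kappa:=\frac{4t^2+7t+4}{t(t+1)(t+3)},\qquad t=\frac{\sqrt{16m+1}-3}{2}.\tag{4}$$
For cubic splines, the value $\gamma=0.5$ of Robinson & Moyeed (1989) and the value $\rho=1.4$ of Kim & Gu (2004) satisfy (4), while no $\gamma\in[0.2,0.4]$ does. For the prediction error, we show that (2) controls the mean inefficiency for all such $f$ (theorem 2), although the sharp constant at individual sample sizes is much larger (theorem 3).

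Earlier results outside the exact power-law setting are mostly concerned with orders of magnitude. Wahba & Wang (1990) asked when one rate for $\lambda$ suits several losses. Li & Werner (2020) proved that minimizing an unbiased estimate of the prediction risk is order optimal in a stronger norm. Jahn & Kirilin (2025) obtained a strong-norm oracle inequality, up to a constant factor, for GCV with spectral cut-off and without a self-similarity condition. Bounds of this type cannot rank two criteria whose errors have the same order. In histogram selection, Arlot & Massart (2009) gave oracle inequalities for enlarged penalties, and Arlot (2008) quantified the loss from the overpenalization in $V$-fold cross-validation for an example with power-law bias.

Our main tool is an identity that expresses the Sobolev variance, integrated over the noise level, through the convex minorant of the prediction bias. It rests on Legendre duality (Rockafellar, 1970). Integrating a risk over the noise level is a familiar device in information theory (Guo *et al.*, 2005), and the weights in (3) are those of almost sure limit theory (Brosamler, 1988).

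Section 2 reduces the problem to a deterministic one. Sections 3 and 4 treat the prediction error and the Sobolev error, respectively.

## 2 Asymptotic behaviour of RGCV for a general function

Put $s=1/(2m)$ and $\theta=1/\lambda$. Let $G_n$ be the empirical distribution function of the design and $d_n=\sup|G_n-G|$. The following assumptions are in force throughout.

**Assumption A1.** For each $n$, the errors are i.i.d. from a fixed distribution with mean 0, variance $\sigma^2>0$ and finite moments of all orders.

**Assumption A2.** $G$ has a positive $C^\infty$ density on $[0,1]$, and $d_n^2=O(n^{-1}\log n)$.

**Assumption A3.** The criteria are minimized over $\lambda\in[\alpha_n,\infty]$, where $\alpha_n=O(n^{-1/(1+s)})$ and $d_n\alpha_n^{-s}\to0$.

A random sample from $G$, independent of the errors, satisfies the bound in A2 almost surely (a.s.). The choice $\alpha_n=n^{-1/(1+s)}$ always satisfies A3. For equally spaced points, the second condition in A3 is just $n^{2m}\alpha_n\to\infty$. The data sets for different $n$ may be dependent in any way.

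Call $f$ *admissible* if $f\in\mathcal W$ and $J(f)>0$. Let $\hat\lambda_\gamma=1/\hat\theta_\gamma$ be any minimizer of the RGCV function, or of the modified GCV function with $\rho$ given by (1). All results apply to both criteria, and $\gamma=1$ gives GCV. We study
$$I_n=T(\hat\lambda_\gamma)/\min_\lambda T(\lambda)\qquad\text{and}\qquad Q_n=W(\hat\lambda_\gamma)/W(\hat\lambda_1).$$

The form $J$ is diagonalized by an orthonormal basis of $L_2(G)$. By Weyl's law (see Speckman, 1985), the number $\mathcal N(\tau)$ of eigenvalues not exceeding $\tau$ satisfies
$$\mathcal N(\tau)\sim\alpha\tau^s\quad(\tau\to\infty),\qquad\alpha=\pi^{-1}\int_0^1(G')^sdx.\tag{5}$$
Let $\nu$ be the measure that assigns to each positive eigenvalue the squared norm of the corresponding component of $f$. Then $\int\tau\,d\nu=J(f)$, and every non-zero measure on these eigenvalues with finite first moment arises from an admissible $f$. Define
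$$B(\theta)=\int\frac{\tau^2\,d\nu}{(\tau+\theta)^2},\qquad B_1(\theta)=\int\frac{\tau^3\,d\nu}{(\tau+\theta)^2},\qquad D(\theta)=-\theta B'(\theta).$$
Comparing integrands gives
$$D\le2B,\qquad\theta B\le B_1+\theta D/2,\qquad\int_\theta^\infty B(u)\,du=B_1(\theta)+\theta B(\theta).\tag{6}$$

Let $l_j=\int_0^\infty(1+x^{2m})^{-j}dx$, so that $l_{j+1}=(1-s/j)l_j$, and define the noise level $z_n=\sigma^2\alpha l_2/n$. The deterministic counterparts of $T$ and $W$ are
$$R(\theta,z)=B(\theta)+z\theta^s,\qquad R_1(\theta,z)=B_1(\theta)+\frac{s}{1-s}\,z\theta^{1+s}.$$
Let $\Phi(z)=\min_{\theta\ge0}R(\theta,z)$, let $\theta(z)$ be the largest minimizer, and put $\Psi(z)=R_1(\theta(z),z)$. Below, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1** *For admissible $f$, the function $\theta(z)$ is nonincreasing, and*
$$\Phi(z)=\int_0^z\theta(z')^sdz',\qquad D(\theta(z))=sz\theta(z)^s.\tag{7}$$
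*As $z\to0$, we have $\Phi(z)=o(z^{1/(1+s)})$ and $cz^{-1/(2+s)}\le\theta(z)=o(z^{-1/(1+s)})$.*

*Proof.* As a minimum of affine functions, $\Phi$ is concave with supergradient $\theta(z)^s$. Also $\Phi(0+)=0$. This gives the monotonicity and the first identity. The second identity is the first-order condition, and is trivial if $\theta(z)=0$. By dominated convergence $B(\theta)=o(1/\theta)$, which gives the bound on $\Phi$. The upper bound on $\theta(z)$ follows from $z\theta(z)^s\le\Phi(z)$. Finally, $B>0$ forces $\theta(z)\to\infty$, and $D(\theta)\ge c\theta^{-2}$ for $\theta\ge1$, so (7) gives the lower bound.

The function $\theta(z)$ can have infinitely many jumps, so $\hat\theta_\gamma$ need not be close to $\theta(z_n/\gamma)$. It can, however, be bracketed.

**Theorem 1** *Let $f$ be admissible, $0<\gamma\le1$ and $q>1$. Almost surely, for all large $n$,*
$$\theta(qz_n/\gamma)\le\hat\theta_\gamma\le\theta(z_n/(q\gamma)),\tag{8}$$
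*and, if $q\le1/\gamma$,*
$$R(\hat\theta_\gamma,z_n)\le R(\theta(qz_n/\gamma),z_n).\tag{9}$$
*Moreover, a.s., $T(\hat\lambda_\gamma)\sim R(\hat\theta_\gamma,z_n)$, $W(\hat\lambda_\gamma)\sim R_1(\hat\theta_\gamma,z_n)$ and $\min T\sim\Phi(z_n)$.*

*Proof.* See the Appendix.

The width of the bracket is negligible on average. For a fixed small $\bar z>0$, write
$$M_N[u]=\frac1{\log N}\int_{z_N}^{\bar z}u(z)\frac{dz}{z}.$$
Then $M_N[1]\to1$. For fixed $k>1$ and locally bounded $u$, a change of variable gives
$$M_N[u(kz)-u(z)]=-\frac1{\log N}\int_{z_N}^{kz_N}u(z)\frac{dz}z+o(1).\tag{10}$$

**Corollary 1** *For admissible $f$, a.s.,*
$$\log\langle I_n\rangle_N=M_N\Big[\log\frac{R(\theta(z/\gamma),z)}{\Phi(z)}\Big]+o(1),\qquad\log\langle Q_n\rangle_N=M_N\Big[\log\frac{R_1(\theta(z/\gamma),z)}{\Psi(z)}\Big]+o(1).$$

*Proof.* The derivatives of $\log R$ and $\log R_1$ with respect to $\log\theta$ and $\log z$ are at most 2 in absolute value. For large $n$ and $z\in[z_{n+1},z_n]$, both $\hat\theta_\gamma$ and $\theta(z/\gamma)$ lie between $\theta(q^2z/\gamma)$ and $\theta(z/(q^2\gamma))$. So replacing $(\hat\theta_\gamma,z_n)$ by $(\theta(z/\gamma),z)$ changes either logarithm by at most
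$$2\log\theta(z/(q^2\gamma))-2\log\theta(q^2z/\gamma)+o(1).$$
By (10) and lemma 1, the $M_N$ average of this is at most $8\log q+o(1)$, and $q>1$ is arbitrary. The same argument applies to $\hat\theta_1$, and $\Phi(z)\sim\Phi(z_n)$ on $[z_{n+1},z_n]$. Finally, $\log(z_n/z_{n+1})=n^{-1}+O(n^{-2})$ and all the logarithms are $O(\log n)$, so the sums can be replaced by integrals.

The sharp constants below come from a single frequency, whose normalized squared bias is $g(a)=(1+a)^{-2}$. The logarithmic derivative of $(1-g(a))/a^s$ with respect to $\log a$ is $2/[(1+a)(2+a)]-s$. This ratio therefore has a unique maximum, at the point $t$ in (4), which solves $(1+t)(2+t)=4m$. Define
$$z_*=\frac{1-g(t)}{t^s},\qquad\psi(z)=\min_{a\ge0}\,[g(a)+za^s].$$
For $z>z_*$ the only minimizer in $\psi$ is 0, and for $z=z_*$ the minimizers are 0 and $t$. By monotonicity and continuity, the minimizers for $z<z_*$ are at least $t$ and tend to $t$ as $z\uparrow z_*$. Thus a single frequency is ignored until the noise level falls to $z_*$, and then it enters the fit abruptly.

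## 3 Inefficiency of RGCV for the prediction error

On average, formula (2) remains a good guide without the assumption under which it was derived.

**Theorem 2** *For every admissible $f$ and $0<\gamma<1$, a.s.,*
$$1<K(2)^{(4m+1)/(4m+2)}\le\liminf_{N\to\infty}\langle I_n\rangle_N\le\limsup_{N\to\infty}\langle I_n\rangle_N\le\max_{1\le p\le2}K(p).$$

*Proof.* Let $e(z)=z\theta(z)^s/\Phi(z)$ be the share of the variance in the optimal risk. By (6) and (7), $0\le e\le2/(2+s)=e_2$, and $e=d\log\Phi/d\log z$ almost everywhere. Hence, by lemma 1,
$$M_N[e]=-\frac{\log\Phi(z_N)}{\log N}+o(1)\ge e_1+o(1).$$
We have $R(\theta(z/\gamma),z)=\Phi(z/\gamma)[1-(1-\gamma)e(z/\gamma)]$. So corollary 1 and (10) give
$$\log\langle I_n\rangle_N=M_N[\chi(e)]+o(1),\qquad\chi(e)=e\log(1/\gamma)+\log[1-(1-\gamma)e].$$
The function $\chi$ is strictly concave, $\chi(0)=\chi(1)=0$, and $\chi(e_p)=\log K(p)$. Jensen's inequality gives the upper bound. The lower bound follows from $\chi(e)\ge e\chi(e_2)/e_2$ on $[0,e_2]$ and $e_1/e_2=(4m+1)/(4m+2)$.

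At individual sample sizes, (2) can be far too optimistic. The inequalities $\gamma R(\theta,z/\gamma)\le R(\theta,z)\le R(\theta,z/\gamma)$ give the elementary oracle constant $1/\gamma$. The next result gives the best one.

**Theorem 3** *Let $0<\gamma<1$ and $K^*(\gamma)=1/\psi(\gamma z_*)$. For every admissible $f$, $\limsup I_n\le K^*(\gamma)$ a.s. There is an admissible $f$, not depending on $\gamma$, for which equality holds a.s.*

*Proof.* For the upper bound it is enough to show that, for all $\gamma\in(0,1)$ and $z>0$,
$$\Phi(\gamma z)\ge\psi(\gamma z_*)\,R(\theta(z),\gamma z).\tag{11}$$
Indeed, (9) and (11) give $\limsup I_n\le K^*(\gamma/q)$, and we can let $q\downarrow1$.

Write $\theta=\theta(z)$ and $\theta(\gamma z)=\theta+a_0$. Since $\psi\le1$, we may assume $a_0>0$. By rescaling $B$, its argument and $z$, we may also assume that $B(\theta)=1$ and $B(\theta+a_0)=g(a_0)$. The Cauchy–Schwarz inequality gives $3(B')^2\le2BB''$, so $B^{-1/2}$ is concave. Therefore $B(\theta+a)\le g(a)$ for $0\le a\le a_0$. The optimality of $\theta$ now implies
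$$U(a):=z[(\theta+a)^s-\theta^s]\ge1-g(a),\qquad0\le a\le a_0 .$$

If $a_0\le t$, then
$$g(a_0)+\gamma U(a_0)\ge g(t)+\gamma(1-g(t))\ge\psi(\gamma z_*).$$
If $a_0>t$, note that $U$ is a convex function of $a^s$ that vanishes at 0. Hence $U(a_0)/a_0^s\ge U(t)/t^s\ge z_*$, and again $g(a_0)+\gamma U(a_0)\ge\psi(\gamma z_*)$. In both cases
$$\Phi(\gamma z)=g(a_0)+\gamma U(a_0)+\gamma z\theta^s\ge\psi(\gamma z_*)(1+\gamma z\theta^s),$$
which is (11).

For equality, choose positive eigenvalues $\tau_j$ with $\tau_{j+1}/\tau_j\to\infty$, and let $\nu$ have mass $\tau_j^{-3/2}$ at $\tau_j$. The functions $\tau_j^{3/2}B(\tau_ja)$ and $\tau_j^{1/2}B_1(\tau_ja)$ are at least $g(a)$, and converge to it uniformly for $a$ bounded away from 0. It follows that, if $z\sim\zeta\tau_j^{-3/2-s}$ with $\zeta>0$, then $\tau_j^{3/2}\Phi(z)\to\psi(\zeta)$. Also, $\theta(z)/\tau_j$ is bounded and its limit points minimize $g(a)+\zeta a^s$.

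Fix $\zeta\in(\gamma z_*,z_*)$ and take sample sizes $n_j$ with $z_{n_j}\sim\zeta\tau_j^{-3/2-s}$. By (8), $\hat\theta_\gamma/\tau_j\to0$. Along this sequence, therefore,
$$T(\hat\lambda_\gamma)\ge(1-o(1))\tau_j^{-3/2},\qquad W(\hat\lambda_\gamma)\ge(1-o(1))\tau_j^{-1/2}.\tag{12}$$
So $\limsup I_n\ge1/\psi(\zeta)$. Letting $\zeta\downarrow\gamma z_*$ completes the proof.

Table 1 shows the size of the gap between theorems 2 and 3.

Table 1: Bounds on the inefficiency for the prediction error, $m=2$

| $\gamma$ | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.8 |
|---|---|---|---|---|---|---|
| mean, lower bound | 1.185 | 1.091 | 1.048 | 1.026 | 1.013 | 1.002 |
| mean, upper bound | 1.305 | 1.153 | 1.082 | 1.045 | 1.023 | 1.004 |
| worst case $K^*$ | 3.93 | 2.77 | 2.16 | 1.79 | 1.53 | 1.20 |

## 4 Comparison of RGCV with GCV for the Sobolev error

We show first that some averaging is necessary, however close $\gamma$ is to 1.

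**Theorem 4** *For the function constructed in theorem 3 and every $0<\gamma<1$, a.s.,*
$$\limsup Q_n\ge(t+1)(t+3)/(2t+3)>1 .$$

*Proof.* Use the sample sizes $n_j$ above. If $\zeta$ is close to $z_*$, then (8), with $\gamma=1$ and $q\zeta<z_*$, shows that all limit points of $\hat\theta_1/\tau_j$ are close to $t$. Those of $\tau_j^{1/2}W(\hat\lambda_1)$ are then close to
$$g(t)+\frac{st}{1-s}(1-g(t))=\frac{2t+3}{(t+1)(t+3)},$$
where we used $st/(1-s)=2/(t+3)$. Now apply (12) and let $\zeta\uparrow z_*$.

For cubic splines this lower bound is 1.81. To see whether such losses are recovered at other sample sizes, define
$$w(z)=\frac{s}{1-s}\theta(z)^{1+s},\qquad H(z)=\int_0^zw(z')\,dz',\qquad\omega(z)=\frac{zw(z)}{\Psi(z)}.$$
Thus $\Psi=B_1(\theta(z))+zw$, and $\omega$ is the share of the variance in $\Psi$. Also let
$$\check B(u)=\sup_{z>0}\,[\Phi(z)-zu^s],\qquad u>0.$$
This is a convex function of $u^s$, and $\check B\le B$. The inequality is strict precisely at the values $u$ that are skipped, in the sense that they minimize $R(\cdot,z)$ for no $z$. The next lemma gives the identity mentioned in the Introduction and limits the effect of skipped values.

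**Lemma 2** *Let $f$ be admissible, $\theta=\theta(z)$, $\kappa_0=(1+s)/(1-s)$ and $\eta=\kappa/\kappa_0$. Then $\eta<1$,*
$$H(z)=zw(z)+\kappa_0\Big[\theta B(\theta)+\int_\theta^\infty\check B\,du\Big],\tag{13}$$
*and*
$$\int_\theta^\infty\check B\,du\ge\eta\int_\theta^\infty B\,du.\tag{14}$$

*Proof.* By (7) and monotonicity, $\check B(u)=\int_0^z(\theta(z')^s-u^s)_+dz'$ for $u>\theta$. Integrating over $u$ gives
$$\int_\theta^\infty\check B\,du=\int_0^z\Big[\frac{s\,\theta(z')^{1+s}}{1+s}-\theta\,\theta(z')^s+\frac{\theta^{1+s}}{1+s}\Big]dz'=\frac{H(z)}{\kappa_0}-\theta\Phi(z)+\frac{z\theta^{1+s}}{1+s}.$$
Substituting $\Phi(z)=B(\theta)+z\theta^s$ yields (13). In particular, $H$ is finite.

For (14), put $\phi(a)=1-z_*a^s$ for $a\le t$ and $\phi(a)=g(a)$ for $a\ge t$. By the definition of $z_*$, we have $\phi\le g$, and the two pieces are tangent at $t$. The function $g$ is convex in $a^s$ for $a\ge(1-s)/(2+s)$, and $t>1/2$ exceeds this value. So $\phi$ is a decreasing convex function of $a^s$. Using $2/s=(1+t)(2+t)$, we find
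$$\kappa_0\int_0^\infty\phi\,da=\kappa_0\Big[t-\frac{t(1-g(t))}{1+s}+\frac1{1+t}\Big]=\frac{4t+3+(1+t)^{-1}}{t^2+3t}=\kappa .$$
Hence $\eta=\int\phi<\int g=1$.

For $u\ge\theta$, define
$$B_*(u)=\int\frac{\tau^2}{(\tau+\theta)^2}\,\phi\Big(\frac{u-\theta}{\tau+\theta}\Big)d\nu .$$
Replacing $\phi$ by $g$ here gives $B(u)$. Therefore $B_*\le B$ and $\int_\theta^\infty B_*=\eta\int_\theta^\infty B$. It remains to show that $B_*\le\check B$.

Since $(u-\theta)^s$ is concave in $u^s$, the function $B_*$ is strictly decreasing and convex in $u^s$. Fix $u>\theta$ and let $-z'<0$ be the slope of a supporting line there. Then
$$B_*(u)+z'u^s\le R(u',z')\qquad\text{for all }u'\ge\theta .$$
If $z'\le z$, take $u'=\theta(z')$ to get $B_*(u)\le\Phi(z')-z'u^s$. If $z'>z$, take $u'=\theta$ to get
$$B_*(u)\le B(\theta)-z(u^s-\theta^s)=\Phi(z)-zu^s.$$
In both cases $B_*(u)\le\check B(u)$, as required.

Combining (13), (14) and (6) gives $H\ge zw+\kappa B_1+(\kappa_0+\kappa)\theta B$ at $\theta=\theta(z)$. By (6) and (7),
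$$(1-s)zw/2\le\theta B(\theta)\le\Psi.\tag{15}$$
Together with $\check B\le B$, this shows that
$$\kappa B_1(\theta(z))+\kappa'zw\le H\le C\Psi,\qquad\kappa'=\tfrac12[3+s+(1-s)\kappa].\tag{16}$$
If $m\ge2$, then $\kappa<\kappa_0\le5/3$, so $\kappa'\ge\kappa$ and $H\ge\kappa\Psi$. The constant $\kappa$ cannot be improved.

**Lemma 3** *For each $m\ge1$ and $\beta>0$, there are $p>1$ and an admissible $f$ with $B(\theta)=O(\theta^{-p})$ such that $H\le(\kappa+\beta)\Psi$ and $\omega\le\beta$ for all small $z$.*

*Proof.* See the Appendix.

**Theorem 5** *Assume A1–A3, let $0<\gamma<1$, and let $\kappa$ be as in (4).*

*(a) If $\log(1/\gamma)\le\kappa(1-\gamma)$, then $\limsup\langle Q_n\rangle_N\le1$ a.s. for every admissible $f$.*

*(b) If $\log(1/\gamma)<\kappa(1-\gamma)$, then $\limsup\langle Q_n\rangle_N<1$ a.s. for every admissible $f$ such that $B(\theta)=O(\theta^{-p})$ for some $p>1$. This includes every admissible $f$ for which $f^{(m)}$ has bounded variation.*

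*(c) If $\log(1/\gamma)>\kappa(1-\gamma)$, then there is an admissible $f$ with $\liminf\langle Q_n\rangle_N>1$ a.s.*

*Proof.* Put $\xi=zw/H$, which equals $d\log H/d\log z$ almost everywhere. Since $w$ is nonincreasing, $0\le\xi\le1$. By (16), $\log\Psi-\log H$ is bounded. Also,
$$R_1(\theta(z/\gamma),z)=\Psi(z/\gamma)[1-(1-\gamma)\omega(z/\gamma)].$$
So corollary 1 and (10) give
$$\log\langle Q_n\rangle_N=M_N\big[\xi\log(1/\gamma)+\log(1-(1-\gamma)\omega)\big]+o(1).\tag{17}$$

If $B(\theta)=O(\theta^{-p})$ with $p>1$, then $\Phi(z)=O(z^{p/(p+s)})$ and so $\theta(z)=O(z^{-1/(p+s)})$. In that case $H(z)=O(z^{(p-1)/(p+s)})$, and
$$\liminf M_N[\xi]\ge(p-1)/(p+s)>0.\tag{18}$$

For $m\ge2$, the inequality $H\ge\kappa\Psi$ says that $\omega\ge\kappa\xi$. Hence
$$-\log(1-(1-\gamma)\omega)\ge\kappa(1-\gamma)\xi.\tag{19}$$
Parts (a) and (b) follow from (17)–(19).

For $m=1$ we have $\kappa=2.943\ldots$ and $\kappa'=2.485\ldots>3\kappa/4$. If $\gamma\le1/2$, the inequality $-\log(1-a)\ge a/(1-a/2)$ shows that the left side of (19) is at least
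$$\frac{(1-\gamma)zw}{B_1(\theta(z))+(1+\gamma)zw/2}.$$
So (19) again follows from (16). If $\gamma>1/2$, then $H\ge2\Psi$ gives (19) with 2 in place of $\kappa$. This suffices, because $\log(1/\gamma)<2(1-\gamma)$. The statement about bounded variation is verified in the Appendix.

For (c), take $f$ from lemma 3 with $\beta<1$. For small $z$,
$$-\log(1-(1-\gamma)\omega)\le\frac{(1-\gamma)\omega}{1-\beta}\le\frac{\kappa+\beta}{1-\beta}(1-\gamma)\xi .$$
If $\beta$ is small enough, the integrand in (17) is at least a positive multiple of $\xi$ for small $z$. Now (18) completes the proof.

The left side of (4) decreases from $\infty$ to 1 on $(0,1)$. So (4) has a solution $\gamma<1$ exactly when $\kappa>1$. This is equivalent to $t^2-t-3<1/(1+t)$, which holds exactly for $m\le3$. Table 2 gives the thresholds.

Table 2: Thresholds for RGCV and modified GCV in theorem 5

| $m$ | 1 | 2 | 3 | $\ge4$ |
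|---|---|---|---|---|
| $\kappa$ | 2.943 | 1.485 | 17/15 | $<1$ |
| smallest $\gamma$ | 0.064 | 0.427 | 0.774 | none below 1 |
| largest $\rho$ | 4.69 | 1.503 | 1.121 | none above 1 |

The thresholds depend on the jumps of $\theta(z)$. If no large values are skipped, then (14) holds for small $z$ with $\eta$ replaced by 1. For $m\ge2$, the proof then gives (a) with $\kappa_0>1$ in place of $\kappa$, which for cubic splines means $\gamma\ge0.324\ldots$. The jumps are responsible for raising this value to 0.427, and for the failure of every $\gamma<1$ when $m\ge4$.

Part (c) does not say that the average loss is large. Also, our results are asymptotic and use assumption A3, so they do not weigh the small-sample stability that favours a smaller $\gamma$. They do give a guarantee for $\gamma=0.5$ with cubic splines. For every admissible $f$, in the limit and in the mean (3), the prediction error exceeds its minimum by less than 4.5%, and the Sobolev error is no larger than that of GCV.

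## 5 Appendix

**Proof of theorem 1**

We compare the discrete problem with its continuous version, in the manner of Cox (1988). To obtain the bracket (8), we approximate the derivative of the criterion as well as its value.

Let $\Theta_n=[n^{1/4},1/\alpha_n]$ and $v=z_n\theta^s$. Unless stated otherwise, estimates are uniform over $\theta\in\Theta_n$. Since $d_n\ge1/(2n)$, assumption A3 gives $v\to0$ and $\log\theta=O(\log n)$. By lemma 1, for each fixed $k>0$ the point $\theta(kz_n)$ is eventually interior to $\Theta_n$.

Subscripts $n$ and $G$ refer to $L_2(G_n)$ and $L_2(G)$, and bold letters denote vectors of values at the design points. Put $\|h\|_\lambda^2=\|h\|_G^2+\lambda J(h)$. For $\theta\ge1$ we have the interpolation inequality $\|h'\|_{L_2}\le C\theta^s\|h\|_\lambda$. Integration by parts then gives, with $\Delta=Cd_n\theta^s\to0$,
$$|(h_1,h_2)_n-(h_1,h_2)_G|\le\tfrac12\Delta\big(\|h_1\|_G\|h_2\|_\lambda+\|h_1\|_\lambda\|h_2\|_G\big)\le\Delta\|h_1\|_\lambda\|h_2\|_\lambda.\tag{20}$$
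We also use these standard facts (Wahba, 1990): $A=(I+\lambda\Omega)^{-1}$ for a non-negative definite matrix $\Omega$; $J(h_1,h_2)=n^{-1}\boldsymbol h_1^T\Omega\boldsymbol h_2$ if $h_1$ is a natural spline; and $J(h)\ge n^{-1}\boldsymbol h^T\Omega\boldsymbol h$ for all $h\in\mathcal W$.

*Traces.* The number $\mathcal N_n(\tau)$ of eigenvalues of $\Omega$ not exceeding $\tau$ is the largest dimension of a subspace of $\mathcal W$ on which $J(h)\le\tau\|h\|_n^2$. The same description holds for $\mathcal N$, with $\|h\|_G$. Applying (20) with $\tau\ge1$ in place of $\theta$ shows that, when $\Delta<1$,
$$\mathcal N\Big(\tau\frac{1-\Delta}{1+\Delta}\Big)\le\mathcal N_n(\tau)\le\mathcal N\Big(\tau\frac{1+\Delta}{1-\Delta}\Big).$$
So, by (5), $\theta^{-s}\mathcal N_n(u\theta)\to\alpha u^s$ for each fixed $u>0$.

For an integer $k>\tau^s$, divide $[0,1]$ by at most $2k+1$ points into open intervals whose length and $G_n$-mass are at most $1/k$. If $h,\ldots,h^{(m-1)}$ vanish at these points, Taylor's formula gives $\|h\|_n^2\le k^{-2m}J(h)$. Hence $\mathcal N_n(\tau)\le m(2k+1)$, and so $\mathcal N_n(\tau)\le C(1+\tau^s)$ for all $\tau$. Dominated convergence in $\mathrm{tr}A^j=j\int_0^\infty\mathcal N_n(u\theta)(1+u)^{-j-1}du$ now yields
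$$\sigma^2\mu_j\sim(l_j/l_2)\,v,\qquad j\ge1.\tag{21}$$

*Bias.* Let $b_n=f-Ef_\lambda$, and let $b$ be its continuous version. For all $h\in\mathcal W$,
$$(b_n,h)_n+\lambda J(b_n,h)=\lambda J(f,h)=(b,h)_G+\lambda J(b,h).\tag{22}$$
The eigenfunction expansion gives $\|b\|_G^2=B$, $J(b)=B_1$, $\|b\|_\lambda^2\le\lambda J(f)$ and $\sup_h(b,h)_G^2/\|h\|_\lambda^2=D/2$. The discrete version of the last quantity is
$$\sup_h\frac{(b_n,h)_n^2}{\|h\|_n^2+\lambda J(h)}=n^{-1}\boldsymbol b_n^TA\boldsymbol b_n .$$
By (20) and (22), $\|b_n-b\|_\lambda\le\Delta\|b_n\|_\lambda\le2\Delta\|b\|_\lambda$. Using (20) again, the square roots of $\|b_n\|_n^2$, $\lambda J(b_n)$ and $n^{-1}\boldsymbol b_n^TA\boldsymbol b_n$ differ from those of $B$, $\lambda B_1$ and $D/2$ by $O(\Delta\|b\|_\lambda)$. For the first of these we use the middle bound in (20). By A2,
$$\Delta^2\|b\|_\lambda^2=O(v\lambda^{1-s}\log n)=o(v).$$
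Therefore
$$\|b_n\|_n^2=B+o(R),\qquad J(b_n)=B_1+o(R_1),\qquad2n^{-1}\boldsymbol b_n^TA\boldsymbol b_n=D+o(D+v),\tag{23}$$
where $R$ and $R_1$ are evaluated at $(\theta,z_n)$.

*Noise.* Under A1, each $L_p$ norm of a centred linear or quadratic form in $\boldsymbol\varepsilon$ is at most a constant times the Euclidean or Frobenius norm of its coefficients (Whittle, 1960). Divide the forms $\boldsymbol\varepsilon^TA^j(I-A)^k\boldsymbol f$ and $\boldsymbol\varepsilon^TA^j\boldsymbol\varepsilon-\sigma^2\mathrm{tr}A^j$ by these norms. Differentiation in $\log\theta$ multiplies each spectral coefficient by a bounded factor, so the normalized forms and their derivatives have bounded moments of every order.

By Sobolev's inequality in $\log\theta$, every moment of their suprema over $\Theta_n$ is $O(\log n)$. By the Borel–Cantelli lemma, the suprema are a.s. $o(n^{s/8})$. Since $n^{s/8}\le\theta^{s/2}$, we have a.s.
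$$n^{-1}\boldsymbol\varepsilon^TA^j\boldsymbol\varepsilon=\sigma^2\mu_j+o(v)\quad(j\ge1),\qquad n^{-1}\boldsymbol\varepsilon^TA^j(I-A)^k\boldsymbol f=o(v^{1/2})\,\|A^j(I-A)^k\boldsymbol f\|_n.\tag{24}$$
Similarly, $S^2=n^{-1}\|\boldsymbol\varepsilon\|^2\to\sigma^2$ a.s.

*Losses.* From (21), (23) and (24),
$$T\sim R,\qquad r=S^2+B(1+o(1))+O(v).\tag{25}$$
Since $\lambda A\Omega=I-A$, we also have
$$J(f_\lambda-f)=J(b_n)+\theta n^{-1}\boldsymbol\varepsilon^T(A-A^2)\boldsymbol\varepsilon-2\theta n^{-1}\boldsymbol\varepsilon^T(I-A)^2\boldsymbol f .$$
Here $\|(I-A)^2\boldsymbol f\|_n^2\le\lambda J(b_n)$, because $(I-A)^2\le\lambda\Omega$. So the last term is $o(R_1)$, and $J(f_\lambda-f)\sim R_1$. By (20),
$$W=R_1(1+o(1))+O(R).\tag{26}$$

For all $\theta$ we have $T^{1/2}\ge\big|\,\|b_n\|_n-\|A\boldsymbol\varepsilon\|_n\big|$. The first norm decreases in $\theta$ and the second increases. Evaluating them at the endpoints of $\Theta_n$ gives $T\ge cn^{-1/2}$ to the left of $\Theta_n$ and $T\ge cn^{-1/(1+s)}$ to the right. Both bounds are of larger order than $\Phi(z_n)$, so $\min T\sim\Phi(z_n)$.

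*The criterion.* Up to a constant factor, both criteria have the form
$$F=r(1+k\mu_2)(1-\rho\mu_1)^{-2},\qquad k\ge0,\quad\rho\ge1,\quad1+k+\frac{2(\rho-1)}{1-s}=\frac1\gamma .$$
Since $r$ decreases in $\theta$, (25) gives $F\ge S^2+cn^{-1/2}$ for $\theta\le n^{1/4}$. At $\theta(z_n)$, on the other hand, $F=S^2+O(\Phi(z_n))$. Thus $\hat\theta_\gamma\in\Theta_n$ eventually.

Using $\theta\,dA/d\theta=A-A^2$ with (23) and (24),
$$-\theta\frac{dr}{d\theta}=2n^{-1}\boldsymbol y^TA(I-A)^2\boldsymbol y=D+2\sigma^2(\mu_1-2\mu_2+\mu_3)+o(D+v).$$
By (21), $\sigma^2(\mu_1-\mu_2)\sim sv/(1-s)$ and $\sigma^2(\mu_2-\mu_3)\sim sv/2$. Since $r\to\sigma^2$, it follows that
$$\begin{aligned}\sigma^2\theta\frac{d\log F}{d\theta}&=-D+2\sigma^2[(1+k)(\mu_2-\mu_3)+(\rho-1)(\mu_1-\mu_2)]+o(D+v)\\&=-D+sv/\gamma+o(D+v).\end{aligned}$$
Write $q=(1+\delta)/(1-\delta)$. For large $n$, throughout $\Theta_n$,
$$(1+\delta)\,\partial_\theta R(\theta,z_n/(q\gamma))<\sigma^2\frac{d\log F}{d\theta}<(1-\delta)\,\partial_\theta R(\theta,qz_n/\gamma).\tag{27}$$

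Put $\theta_+=\theta(z_n/(q\gamma))$ and $\theta_-=\theta(qz_n/\gamma)$. Integrating the left inequality shows that $F(\theta)>F(\theta_+)$ for $\theta>\theta_+$. Integrating the right inequality shows that $F(\theta)>F(\theta_-)$ for $\theta<\theta_-$. This proves (8).

Since $F(\hat\theta_\gamma)\le F(\theta_-)$, the left inequality also gives $R(\hat\theta_\gamma,z)\le R(\theta_-,z)$ for $z=z_n/(q\gamma)$. As $\hat\theta_\gamma\ge\theta_-$, the same holds for all smaller $z$, which proves (9).

Finally, $\hat\theta_\gamma$ is an interior stationary point of $F$, so $D=O(v)$ there. By (6), $R=O(\lambda R_1)$ at this point, and (26) gives $W(\hat\lambda_\gamma)\sim R_1(\hat\theta_\gamma,z_n)$.

**Proof of lemma 3**

Fix $0<\beta'<1-\eta$. For $0<\delta<1/2$, let $\ell$ be the affine function of $a^s$ that agrees with $g$ at $\delta$ and $t$. As $\delta\to0$, we have $\int_\delta^t(g-\ell)\to\int_0^t(g-\phi)=1-\eta$. Choose $\delta$, and then $L>\max(t/\delta,2)$, so that
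$$\int_\delta^t(g-\ell-\delta)\,da\ge1-\eta-\beta',\qquad\sum_{k\ge1}(L^{-k}+\delta^{-2}L^{-k/2})\le\delta .$$
By (5), there is a sequence of positive eigenvalues with $L\le\tau_{j+1}/\tau_j\le2L$. Give $\tau_j$ the mass $\tau_j^{-p}$, where $1<p\le3/2$. This defines an admissible $f$. The constants below do not depend on $p$.

On the disjoint intervals $[\delta\tau_j,t\tau_j]$, the choice of $L$ gives
$$g(u/\tau_j)\le\tau_j^pB(u)\le g(u/\tau_j)+\delta.$$
Since $\check B\le B$ and $\check B$ is convex in $u^s$, we have $\tau_j^p\check B(u)\le\ell(u/\tau_j)+\delta$ there. Consequently
$$\int_\theta^\infty(B-\check B)\,du\ge(1-\eta-\beta')\,Y,\qquad Y=\sum_{\delta\tau_j\ge\theta}\tau_j^{1-p}.$$

Put $X=\int_\theta^\infty B\,du=\sum\tau_j^{2-p}/(\tau_j+\theta)$. For $\theta\ge\tau_1$, comparison with geometric series gives
$$\theta B(\theta)\le C\theta^{1-p},\qquad Y\ge\frac{c\,\theta^{1-p}}{p-1},\qquad\frac Y2\le X\le Y+C\theta^{1-p}.$$
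Now take $\theta=\theta(z)$ with $z$ small. By these bounds and (15), both $\theta B$ and $zw$ are $O((p-1)X)$. By (6), $\Psi=X(1+O(p-1))$. Moreover,
$$\int_\theta^\infty\check B\,du\le(\eta+\beta'+O(p-1))X.$$
So $\omega=O(p-1)$, and (13) gives $H/\Psi\le\kappa+\kappa_0\beta'+O(p-1)$. The result follows on choosing first $\beta'$ and then $p-1$ small enough.

**Proof of the last statement in theorem 5(b)**

Suppose that $f^{(m)}$ has bounded variation. Set it to zero within distance $2\lambda^s$ of the endpoints and mollify at scale $\lambda^s$. This gives $f^{(m)}=h_1+h_2$, where $h_1$ is smooth with compact support in $(0,1)$, and
$$\|h_1^{(m)}\|_{L_2}=O(\lambda^{(s-1)/2}),\qquad\|h_2\|_{L_2}=O(\lambda^{s/2}).$$
Taking $h=b$ in (22) and integrating by parts $m$ times, we get
$$\|b\|_\lambda^2=\lambda J(f,b)\le\big(C\lambda\|h_1^{(m)}\|_{L_2}+\lambda^{1/2}\|h_2\|_{L_2}\big)\|b\|_\lambda .$$
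Hence $B\le\|b\|_\lambda^2=O(\lambda^{1+s})$, so the condition in (b) holds with $p=1+s$.
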